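# Sharp finite approximation of linear moment classes for hierarchical mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** Global robustness analysis of a hierarchical mixture model leads to an optimization problem indexed by all mixing distributions, and in practice these are replaced by distributions with at most $N$ atoms. We determine how large $N$ must be, for an arbitrary kernel, when the class of priors is defined through the prior mean of the mixing distribution and the law of $m$ linear functionals of it. Let $t_n$ be the supremum of the least eigenvalue of the information matrix of an $n$-component mixture, and let $N^*(r)$ be the largest $n$ with $r\sqrt n\,t_n\ge1$. Every prior can be replaced, within its class, by a prior on mixtures with a constant multiple of $N^*(r)+m$ components, with only a small change, in total variation, of the law of $r$ observations. In the worst case over priors and classes, a small multiple of $N^*(r)$ does not suffice. For totally positive kernels this remains true when no constraint is imposed. The constants do not depend on the kernel. We compute $N^*(r)$ for normal and Laplace kernels with bounded locations.

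**Keywords** Bayesian robustness analysis · Hierarchical mixture models · Finite approximation · Number of components · Moment theory

## 1 Introduction

A Bayesian analysis is robust when its conclusions change little as the prior moves within the class $\Gamma$ of priors compatible with what has been elicited. The global approach (see Rios Insua and Ruggeri 2000) measures this by the range

$$\sup_{q\in\Gamma}\frac{\int g(\pi)l(\pi)\,q(d\pi)}{\int l(\pi)\,q(d\pi)}-\inf_{q\in\Gamma}\frac{\int g(\pi)l(\pi)\,q(d\pi)}{\int l(\pi)\,q(d\pi)},$$

where $l$ is the likelihood and $g$ is a quantity of interest. Betrò et al. (2006) studied this range when $\pi$ is the mixing distribution of a hierarchical mixture model and $\Gamma$ is a generalized moment class. Under regularity conditions, they identified each extremum with the value of a linear program having one constraint for every $\pi$. They noted that this infinite-dimensional index set must be approximated before the program can be solved, and left that step open. The natural device is to retain only mixing distributions with at most $N$ atoms. The question is then how many atoms a nonparametric prior needs when $r$ observations are to be analyzed.

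The known answers are of three kinds. For a fixed sample, arguments of Carathéodory type give an exact reduction to about $r$ atoms (Lindsay 1983; Winkler 1988). For particular priors, the effect of a finite approximation on the law of the data has been bounded in total variation by Ishwaran and James (2001), Campbell et al. (2019) and Nguyen et al. (2020). These bounds rely on the structure of the prior and draw no benefit from the kernel.

Finally, one can approximate a single mixture density. Under boundedness conditions, Li and Barron (2000) obtain a Kullback–Leibler error of order $1/N$, which is negligible for the whole sample when $N\gg r$. Moment matching does much better for the normal kernel (Ghosal and van der Vaart 2001). The notion closest to ours is the *statistical degree* of Polyanskiy and Wu (2020): the number of components needed for every mixture to be indistinguishable from one fixed finite mixture. A prior, however, can randomize over finite mixtures, and we shall see that this changes the answer.

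This paper determines the required number of atoms for every kernel, with no smoothness, compactness or identifiability assumption. We treat classes defined through linear functionals of $\pi$, and measure the error by the total variation distance between the laws of the data. In the worst case over priors and classes, the answer is given up to constant factors by the spectral quantity $N^*(r)$. When $N^*$ is unbounded and slowly varying, as for the normal kernel with bounded locations in fixed dimension, the answer is asymptotically exact. If the kernel has bounded $\chi^2$-information, then $N^*(r)=O(r^{2/3})$ in any dimension.

Several tools are borrowed. Atoms are deleted by the Gaussian projection that Rothvoss (2017) introduced in discrepancy theory; repeated sub-Gaussian halving also underlies kernel thinning (Dwivedi and Mackey 2024). The effect on the data is bounded by the second moment method (Ingster and Suslina 2003). Han and Niles-Weed (2024) apply that method to permutation mixtures, using the equal-weight version of our information matrix. The upper and lower bounds are matched by the restricted invertibility theorem of Spielman and Srivastava (2012).

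The problem is formulated in Sect. 2. Section 3 contains the two key results, Theorems 3.1 and 3.2, and Sect. 4 applies them to classes of priors. Two examples close the paper.

## 2 The problem

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. Let $k(x;y)$ be jointly measurable and, for every $y$, a probability density with respect to a $\sigma$-finite measure $\lambda$. The model is

$$X_i\mid Y_i\ \overset{\rm ind}{\sim}\ k(\cdot\,;Y_i),\qquad Y_i\mid\tilde\pi\ \overset{\rm iid}{\sim}\ \tilde\pi,\qquad \tilde\pi\sim q. \tag{1}$$

Fix a measurable $z:\mathcal Y\to\mathbb R^m$, where $m=0$ is allowed. Let $\mathcal S$ be the set of probability measures on $\mathcal Y$ for which $z$ is integrable, and write $\pi(z)=\int z\,d\pi$. Let $\mathcal S_N$ consist of the probability measures carried by at most $N$ points.

Put $p_\pi(x)=\int k(x;y)\,\pi(dy)$. We write $P^r_\pi$ for the law of $r$ independent observations from $p_\pi$, and $P^r_q=\int P^r_\pi\,q(d\pi)$. The joint law of $(\tilde\pi(z),X_1,\dots,X_r)$ under Eq. (1) is denoted by $\mathbf P^r_q$. Finally, $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

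We call a set $\Gamma$ of priors on $\mathcal S$ a *linear class* if membership depends only on the mean measure $\int\pi\,q(d\pi)$ and on the law of $\tilde\pi(z)$. A generalized moment class

$$\Gamma=\Big\{q:\int f_i(\pi)\,q(d\pi)\le\alpha_i,\ i\in I\Big\}$$

is linear when each $f_i$ has one of the following forms:

- $f_i(\pi)=\int\zeta_i\,d\pi$, with $\zeta_i$ bounded from below. Any number of these is allowed, and they do not count towards $m$.
- $f_i(\pi)=F_i(\pi(z))$, as for bounds on the variance or the quantiles of a random mean.

This covers the three kinds of constraints proposed in Sect. 2 of Betrò et al. (2006): bounds on marginal probabilities, on marginal moments, and on expected moments of $\tilde\pi$. It does not cover arbitrary nonlinear $f_i$.

The quantities of interest will be

$$g(\pi)=\int G(\pi(z),x')\,P^r_\pi(dx'),\qquad G:\mathbb R^m\times\mathcal X^r\to[0,1]\ \text{measurable}. \tag{2}$$

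With a suitable $z$, these include $\pi(A)$, a bounded predictive density after rescaling, and the probability of any event concerning $r$ future observations. We denote by $\rho_q(x)$ the posterior expectation of $g$ given $x=(x_1,\dots,x_r)$.

The problem is to decide for which $N$ the subclass $\Gamma_N=\{q\in\Gamma:q(\mathcal S_N)=1\}$ can stand in for $\Gamma$.

## 3 Some theory on the reduction of mixing measures

Let $\pi=\sum_{i=1}^nw_i\delta_{y_i}$, with distinct $y_i$ and positive $w_i$, and put $a_i(x)=w_ik(x;y_i)$. The *information matrix* of $\pi$ is

$$J(\pi)_{ij}=\int\frac{a_ia_j}{p_\pi}\,d\lambda .$$

Here and below, integrals with $p_\pi$ in the denominator extend over $\{p_\pi>0\}$. This matrix is the Fisher information for relative changes of the weights. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the eigenvalues of a symmetric matrix, and define

$$t_n=\sup_\pi\sigma_n(J(\pi)),\qquad N^*(r)=\max\{n:r\sqrt n\,t_n\ge1\},\quad r\in[1,\infty). \tag{3}$$

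The supremum is over probability measures carried by exactly $n$ atoms, and $t_n=0$ if there are none. We also set

$$\kappa=\sup_\pi\iint\frac{k(x;y)^2}{p_\pi(x)}\,\pi(dy)\,\lambda(dx),$$

where $\pi$ ranges over finitely supported measures. Thus $\kappa-1$ is the largest $\chi^2$-information between $Y$ and $X$. If $k(x;y)\le\bar k(x)$ for all $y$, then $\kappa\le\int\bar k\,d\lambda$.

**Lemma 3.1**

(i) *$t_1=1$, and $nt_n$ is nonincreasing.*

(ii) *$t_n\le\kappa/n^2$.*

(iii) *If $\pi$ has $M$ atoms and $n<s\le M$, then $\sigma_s(J(\pi))\le Mt_n/(\sqrt s-\sqrt n)^2$.*

*Proof* Let $S$ be a set of $n$ atoms of $\pi$. Let $J_S$ be the corresponding principal submatrix of $J=J(\pi)$, and $\pi_S$ the normalized restriction of $\pi$ to $S$. Since $p_\pi\ge\sum_{i\in S}a_i$, we have $J_S\preceq\pi(S)J(\pi_S)$. Hence

$$\sigma_n(J_S)\le\pi(S)\,t_n. \tag{4}$$

If $\pi$ has $n+1$ atoms, let $S$ omit the heaviest. Then $\sigma_{n+1}(J)\le\sigma_n(J_S)\le nt_n/(n+1)$, which gives (i).

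If $\pi$ has $n$ atoms, then $\kappa\ge\sum_iJ_{ii}/w_i\ge\sigma_n(J)\sum_i1/w_i\ge n^2\sigma_n(J)$, which gives (ii).

For (iii), let the rows of $B$ be orthonormal eigenvectors for the $s$ largest eigenvalues, so that $J\succeq\sigma_s(J)B'B$. By A2 in Appendix A, some $S$ has $\sigma_n(J_S)\ge\sigma_s(J)(\sqrt s-\sqrt n)^2/M$. Now apply Eq. (4). ∎

**Corollary 3.1** *For every kernel, $1\le N^*(r)\le\min\{r^2,(\kappa r)^{2/3}\}$.*

The first key result replaces an arbitrary mixing measure by a random finite one. The same replacement serves for all sample sizes.

**Theorem 3.1** *Let $n\ge1$ and $N\ge n+m+3$, and put*

$$\varepsilon=C_0\Big(\frac N{N-n-m}\Big)^5\sqrt n\,t_n,\qquad C_0=2\cdot10^5. \tag{5}$$

*For every $\pi\in\mathcal S$ there is a random element $\hat\pi$ of $\mathcal S_N$ such that $E\hat\pi=\pi$, $\hat\pi(z)=\pi(z)$ almost surely, and*

$$\|EP^r_{\hat\pi}-P^r_\pi\|\le r\varepsilon\qquad\text{for all } r.$$

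*Proof* See Appendix B.

No attempt has been made to optimize $C_0$. The second key result shows that the same quantity $r\sqrt n\,t_n$ governs the converse.

Recall that $k$ is *totally positive* if $\mathcal X,\mathcal Y\subset\mathbb R$ and $\det(k(x_i;y_j))\ge0$ for all increasing finite sequences $(x_i)$ and $(y_j)$ of equal length. Natural one-parameter exponential families and the Laplace location family have this property (Karlin 1968).

**Theorem 3.2** *Suppose $t_n>0$. There is a probability measure $\pi$ with $n$ atoms for which the following holds. Let $r\ge2$, and consider either of the cases*

(a) *$N<n$, $\Delta=n-N$, and $\mathcal A$ is the set of elements of $\mathcal S_N$ carried by the atoms of $\pi$;*

(b) *$k$ is totally positive, $N<n/2$, $\Delta=n/2-N$, and $\mathcal A=\mathcal S_N$.*

*Then some measurable $A\subset\mathcal X^r$ satisfies*

$$P^r_\pi(A)\ge1-\eta,\qquad\sup_{\nu\in\mathcal A}P^r_\nu(A)\le\eta,\qquad\text{where }\ \eta=\frac n\Delta\cdot\frac{65}{r\sqrt n\,t_n}. \tag{6}$$

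*Proof* See Appendix B.

Some restriction such as (a) or (b) is needed. If the family $\{k(\cdot\,;y)\}$ is closed under mixing, every mixture is itself a single component.

## 4 Reducing nonparametric robustness problems

We now return to the classes of Sect. 2.

**Theorem 4.1**

(i) *Let $\Gamma$ be a linear class, let $N\ge n+m+3$, and let $\varepsilon$ be as in Eq. (5). For every $q\in\Gamma$ there is $\hat q\in\Gamma_N$, with the same mean measure and the same law of $\tilde\pi(z)$, such that for all $r$ and all $g$ of the form (2)*

$$\|\mathbf P^r_q-\mathbf P^r_{\hat q}\|\le r\varepsilon,\qquad\int|\rho_q-\rho_{\hat q}|\,dP^r_q\le4r\varepsilon. \tag{7}$$

*The integrand is read as $1$ where $\rho_{\hat q}$ is undefined.*

(ii) *Let $N<n$, $r\ge2$ and $t_n>0$, and let $\eta$ be as in case (a) of Theorem 3.2. There are a linear class $\Gamma$ defined by one moment condition, a prior $q\in\Gamma$, and a function $g$ of the form (2), such that every $\hat q\in\Gamma_N$ satisfies*

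$$\|P^r_q-P^r_{\hat q}\|\ge1-2\eta,\qquad\rho_q(x)-\rho_{\hat q}(x)\ge1-2\eta .$$

*The second inequality holds for all $x$ at which both terms are defined.*

*Proof* (i) Consider the pairs $(\pi,R)$ such that $R$ is the law of a random measure with the properties listed in Theorem 3.1. They form a Borel set, because all the $\sigma$-fields involved are countably generated, and each $\pi\in\mathcal S$ has a nonempty section. By A3 there is a universally measurable selection $\pi\mapsto R_\pi$. The prior $\hat q=\int R_\pi\,q(d\pi)$ has the required mean measure and law of $\tilde\pi(z)$, so it lies in $\Gamma_N$. Conditioning on $\pi$ gives the first inequality in Eq. (7).

Put $u_q(x)=\int gl\,dq$ and $v_q(x)=\int(1-g)l\,dq$. These form the joint density of $(X_1,\dots,X_r)$ and a Bernoulli variable with success probability $G(\tilde\pi(z),X_{r+1},\dots,X_{2r})$. Therefore

$$\int\big(|u_q-u_{\hat q}|+|v_q-v_{\hat q}|\big)\,d\lambda^r\le2\|\mathbf P^{2r}_q-\mathbf P^{2r}_{\hat q}\|\le4r\varepsilon .$$

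Where $\rho_{\hat q}$ is defined,

$$(u_q+v_q)(\rho_q-\rho_{\hat q})=(1-\rho_{\hat q})(u_q-u_{\hat q})-\rho_{\hat q}(v_q-v_{\hat q}).$$

Elsewhere, apart from a null set, $u_{\hat q}=v_{\hat q}=0$. The second inequality follows.

(ii) Take $\pi$ and $A$ from Theorem 3.2, and let $S$ be the set of atoms of $\pi$. Define $\Gamma$ by the condition $\int\nu(\mathcal Y\setminus S)\,q(d\nu)\le0$, and take $q=\delta_\pi$ and $g(\nu)=P^r_\nu(A)$. Every $\hat q\in\Gamma_N$ is carried by $\mathcal A$, so Eq. (6) applies. ∎

Take $m=0$ and $0<\delta<1$. Let $N_\delta(r)$ be the least $N$ such that every prior $q$ admits a prior $\hat q$ on $\mathcal S_N$, with the same mean measure, for which $\|P^r_q-P^r_{\hat q}\|\le\delta$. Let $N'_\delta(r)\le N_\delta(r)$ be defined in the same way without the condition on the mean measure.

**Corollary 4.1** *There are positive constants $c_\delta$ and $C_\delta$, depending only on $\delta$, such that for every kernel and every $r$*

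$$c_\delta N^*(r)\le N_\delta(r)\le C_\delta N^*(r).$$

*Moreover:*

(i) *for general $m$, $C_\delta(N^*(r)+m)$ atoms suffice to have $r\varepsilon\le\delta$ in Eq. (7);*

(ii) *if $k$ is totally positive, the displayed bounds also hold for $N'_\delta(r)$;*

(iii) *if $N^*(r)\to\infty$ and $N^*(2r)/N^*(r)\to1$, then $N_\delta(r)/N^*(r)\to1$.*

*Proof* Write $b_n=r\sqrt n\,t_n$. By Lemma 3.1(i), $b_n\le\sqrt{n_0/n}\;b_{n_0}$ for $n\ge n_0$. Let $K\ge2$ be a large integer.

With $n=K(N^*(r)+1)$ and $N=2(n+m)$, Eq. (5) gives $r\varepsilon\le32C_0/\sqrt K$. This proves the upper bounds.

If $N\le N^*(r)/(4K)$, then $r\ge2$ by Corollary 3.1. Taking $n=4N$ gives $b_n\ge\sqrt K$, so $\eta\le260/\sqrt K$ in both cases of Theorem 3.2. In case (a), a prior on $\mathcal S_N$ with mean measure $\pi$ is carried by $\mathcal A$; in case (b), every prior on $\mathcal S_N$ is. The choice $q=\delta_\pi$ therefore proves the lower bounds.

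For (iii), fix $0<\theta<1$. With $n=N^*(Kr)+1$ and $N=\lceil(1+\theta)n\rceil$, we have $r\varepsilon\le C_0(2/\theta)^5/K$ for large $r$. With $n=N^*(r/K)$ and $N\le(1-\theta)n$, we have $\eta\le65/(\theta K)$. For fixed $K$, both values of $n$ are asymptotic to $N^*(r)$. Choose $K$ large, let $r\to\infty$, and then let $\theta\to0$. ∎

*Remark 1* By Eq. (7), the posterior range computed over $\Gamma_N$ contains the answer of any given $q\in\Gamma$, up to an error whose mean under $P^r_q$ is at most $4r\varepsilon$. We do not claim that the two ranges are close for every sample. The worst-case Bayes risks over $\Gamma$ and $\Gamma_N$ do differ by at most $r\varepsilon$, for any procedure whose loss is a $[0,1]$-valued function of $\tilde\pi(z)$ and the data.

*Remark 2* The results also bound what data can reveal about the number of components, for which Donoho (1988) studied lower confidence bounds. By Theorem 3.1 with $m=0$, a level $\alpha$ test of "$\pi\in\mathcal S_N$" has power at most $\alpha+r\varepsilon$ against *every* mixture. Thus no more than a constant multiple of $N^*(r)$ components can be certified. For totally positive kernels, Theorem 3.2(b) shows that this order is attained at some mixture.

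*Remark 3* Theorem 3.1 can be applied piecewise. Suppose $\pi=\sum_j\mu_j\pi_j$ is a finite mixture, and replace the $\pi_j$ independently, with errors $r\varepsilon_j$. Conditioning on the piece from which each observation comes bounds the total error by $r\sum_j\mu_j\varepsilon_j$. For example, keep the first $N$ atoms of a stick-breaking prior, and reduce the remainder, of mass $\mu$, to $N$ further atoms. With $m=0$ and $n=\lfloor N/2\rfloor\ge3$, the error is at most $32C_0\,r\sqrt n\,t_n\,E\mu$. For every kernel, this gains a factor $O(N^{-1/2})$ on the usual truncation bound $rE\mu$.

## 5 Examples

We write $E_y$ for expectation under $k(\cdot\,;y)$, and $c,C$ for positive absolute constants. Lower bounds on $t_n$ will come from the Cauchy–Schwarz inequality in the form

$$h'J(\pi)h\ge\frac{\big(\sum_ih_iw_iE_{y_i}f\big)^2}{\sup_yE_yf^2}. \tag{8}$$

*Example 1 (normal kernel).* Let $\mathcal Y$ be the closed unit ball of $\mathbb R^d$, and let $k(x;y)=\varphi(x-y)$, where $\varphi$ is the standard normal density. We show that, as $r\to\infty$,

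$$\begin{aligned}
N^*(r)&\sim\frac1{d!}\Big(\frac{\log r}{\log\log r}\Big)^d&&\text{if $d$ is fixed},\\
N^*(r)&=r^{2(\tau-1)/(3\tau-1)+o(1)}&&\text{if }\log d/\log\log r\to\tau\in(1,\infty),\\
N^*(r)&\asymp r^{2/3}&&\text{if $d\ge r^b$ for a fixed $b>0$}.
\end{aligned} \tag{9}$$

Let $D_j=\binom{d+j-1}d$ be the dimension of the space of polynomials of degree less than $j$. For $j\ge1$ we claim that

$$t_n\le\frac{C4^j}{j!}\ \text{ if }n>D_j,\qquad t_n\le\frac{C4^j}{j!\,n^2}\ \text{ if }n\ge4D_j, \tag{10}$$

$$t_n\ge\frac{C_d^{-j}}{j!}\ \text{ if }n=D_{j+1},\qquad t_n\ge\frac c{3^jj!\,n^2}\ \text{ if }32n\le(d/j)^j, \tag{11}$$

where $C_d$ depends only on $d$.

Let $\bar y$ be the mean of $\pi$. Jensen's inequality gives $p_\pi(x)\ge e^{-1/2}\varphi(x-\bar y)$, so that

$$J(\pi)\preceq e^{1/2}\big(w_iw_l\exp\langle y_i-\bar y,\,y_l-\bar y\rangle\big)_{i,l}.$$

Expand the exponential. The terms of degree less than $j$ form a matrix of rank at most $D_j$. The others form a positive semidefinite matrix with diagonal entries at most $Cw_i^24^j/j!$. If the null space of the first matrix has dimension $s\ge1$, it contains a unit vector at which the quadratic form of the second is at most its trace divided by $s$. This gives the first bound in Eq. (10). The second follows by the same argument on the $\lceil n/2\rceil$ lightest atoms, whose weights are at most $2/n$.

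For the lower bounds, let $f$ be a polynomial of degree at most $j$. The Cauchy–Schwarz inequality and A4 give

$$E_yf^2\le e^{1/2}(E_0f^4)^{1/2}\le e^{1/2}3^jE_0f^2. \tag{12}$$

Put equal weights on the $D_{j+1}$ points $\alpha/j$, where $\alpha\in\{0,1,\dots\}^d$ and $\sum_s\alpha_s\le j$. Their Lagrange polynomials are $\prod_{s=0}^d\binom{jy^{(s)}}{\alpha_s}$, where $y^{(1)},\dots,y^{(d)}$ are the coordinates of $y$, $y^{(0)}=1-\sum_{s\ge1}y^{(s)}$ and $\alpha_0=j-\sum_{s\ge1}\alpha_s$. Each has degree $j$, and the absolute values of its coefficients sum to at most

$$((d+1)j)^j\Big/\prod_s\alpha_s!\le(e(d+1)^2)^j.$$

Replace every monomial $y^\beta$ by the Hermite polynomial $H_\beta$, for which $E_yH_\beta=y^\beta$ and $E_0H_\beta^2=\beta!\le j!$. This yields polynomials $f_i$ with $E_{y_l}f_i=\delta_{il}$ and $E_0f_i^2\le(e(d+1)^2)^{2j}j!$. Equations (8) and (12), with $f=\sum_ih_if_i$, give the first bound in Eq. (11).

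Next, draw $M=32n$ independent uniform points $y_i$ on the unit sphere, and put $Q_{il}=\langle y_i,y_l\rangle^j$. For $i\ne l$ we have $EQ_{il}^2\le(2j-1)!!/d^j\le(j/d)^j$. Hence some configuration of distinct points has $\operatorname{tr}Q^2\le2M$. Since $\operatorname{tr}Q=M$, the eigenvalues not smaller than $1/2$ sum to at least $M/2$, and so there are at least $M/8=4n$ of them.

Give these points equal weights and take $f(x)=\sum_ih_iH_j(\langle x,y_i\rangle)$. Then $E_{y_l}f=(Qh)_l$ and $E_0f^2=j!\,h'Qh$. Equations (8) and (12) give $J\succeq Q/(e^{1/2}3^jj!M^2)$. By Lemma 3.1(iii), $\sigma_{4n}(J)\le32t_n$, and the second bound in Eq. (11) follows.

To obtain Eq. (9), take $j\sim\beta\log r/\log\log r$, so that $K^jj!=r^{\beta+o(1)}$ for every fixed $K>0$.

- For fixed $d$, use the first bounds in Eqs. (10) and (11), with $\beta$ on either side of $1$.
- In the second regime, $(d/j)^j$ and $(e(d+j)/j)^j\ge D_j$ both equal $r^{\beta(\tau-1)+o(1)}$. For $n=\lceil r^s\rceil$, the second bounds give $r\sqrt n\,t_n=r^{1-3s/2-s/(\tau-1)+o(1)}$. The exponent vanishes at $s=2(\tau-1)/(3\tau-1)$.
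- In the third regime, use the second bounds, with $j=1$ in Eq. (10) and a fixed $j>1/b$ in Eq. (11).

When $d\ge r^{2/3}$, the order $r^{2/3}$ is necessary even without a constraint on the mean measure. Let $\pi$ be uniform on $n=8N\le d$ coordinate vectors, and put $\xi(x)=(nH_4(x^{(i)})-1)_{i\le n}$. The mean $\theta$ of $\xi$ vanishes under $p_\pi$.

For $\nu\in\mathcal S_N$, there are at least $n/2$ indices $i\le n$ such that every atom has $(y^{(i)})^2\le1/4$. Under $p_\nu$, the corresponding coordinates of $\theta$ sum to at most $n/4-n/2$, so $|\theta|^2\ge n/16$. By Eq. (12), the covariance matrix of $\xi$ has Frobenius norm at most $Cn^{5/2}$ under every mixture. Lemma A.1 then gives a test with errors at most $Cn^{3/2}/r$. Hence $N'_\delta(r)\asymp r^{2/3}$.

*Example 2 (Laplace kernel).* Let $\mathcal Y=[0,1]$ and $k(x;y)=e^{-|x-y|}/2$. We show that $t_n\asymp n^{-5}$.

Any $n\ge3$ atoms contain at least $n/5$ disjoint triples of consecutive atoms. One of these triples has both length and mass at most $10/n$. Choose a unit vector $h$ supported on it with $\sum_ih_iw_ie^{\pm y_i}=0$. The function $\sum_ih_ia_i$ vanishes outside the span of the triple and has Lipschitz constant at most $5/n$. Since $p_\pi\ge1/(2e)$ on $[0,1]$, we obtain $h'Jh\le Cn^{-5}$.

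Conversely, put equal weights on $y_i=(i-1/2)/n$. Let $b$ be a smooth function supported in $(-1/2,1/2)$ with $b(0)=1$. Put $b_i(x)=b(n(x-y_i))$ and $f=\sum_ih_i(b_i-b_i'')$. Then $E_yf=\sum_ih_ib_i(y)$ and $\int f^2dx\le Cn^3|h|^2$, so Eq. (8) gives $t_n\ge cn^{-5}$.

The kernel is totally positive, and Corollary 4.1 yields

$$N_\delta(r)\asymp N'_\delta(r)\asymp r^{2/9}.$$

Randomization is essential here. Let $\nu$ be a fixed measure with at most $n/2$ atoms, and let $h$ be the indicator of the indices $i$ for which $b_i$ vanishes at all of them. The means of $f$ under $p_\pi$ and $p_\nu$ differ by $|h|^2/n$, and $|h|^2\ge n/2$. By the Cauchy–Schwarz inequality, $\int(\sqrt{p_\pi}-\sqrt{p_\nu})^2dx\ge cn^{-4}$. Approximation by a single finite mixture therefore requires at least of order $r^{1/4}$ components in the worst case.

## Appendix A

We use the following known results.

- **A1** (Winkler 1988). If $z:\mathcal Y\to\mathbb R^m$ is $\pi$-integrable, there is a random probability measure $\nu$, carried by at most $m+1$ points, with $E\nu=\pi$ and $\nu(z)=\pi(z)$ almost surely.
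- **A2** (Spielman and Srivastava 2012). If $B$ is an $s\times M$ matrix with orthonormal rows and $n<s$, then some $n\times n$ principal submatrix of $B'B$ has least eigenvalue at least $(\sqrt s-\sqrt n)^2/M$.
- **A3** (Kechris 1995, Theorem 18.1). A Borel subset of a product of standard Borel spaces with nonempty sections admits a universally measurable selection.
- **A4** Let $\omega$ be a standard Gaussian vector. If $F$ is $L$-Lipschitz and $EF(\omega)=0$, then $Ee^{F(\omega)}\le e^{L^2/2}$ (Boucheron et al. 2013, Theorem 5.5). If $f$ is a polynomial of degree at most $j$, then $(Ef(\omega)^4)^{1/2}\le3^jEf(\omega)^2$ (Janson 1997, Theorem 5.10).
- **A5** (Tsybakov 2009, Sect. 2.4). $\|Q-P\|^2\le1-(1+\chi^2(Q,P))^{-1}$.

The next two lemmas are also standard, and we include their short proofs. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A.1** *Let $\xi_1,\dots,\xi_r$, $r\ge2$, be i.i.d. random vectors with mean $\theta$ and covariance matrix $\Sigma$. Let $U$ be the average of $\langle\xi_i,\xi_j\rangle$ over $i\ne j$. For every positive $D\ge|\theta|^2$,*

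$$P\big(\big|U-|\theta|^2\big|\ge D/2\big)\le32\|\Sigma\|_F/(rD).$$

*Proof* We have $EU=|\theta|^2$ and $\operatorname{Var}U=4\theta'\Sigma\theta/r+2\|\Sigma\|_F^2/(r(r-1))$. With $v=\|\Sigma\|_F/(rD)$, Chebyshev's inequality gives the bound $16v+16v^2$. This proves the claim for $v\le1$, and otherwise it is trivial. ∎

**Lemma A.2** *Let $T$ be an $n\times K$ matrix, $K\ge n$, whose $n\times n$ minors are nonnegative and not all zero. If $Tv=0$, then at least $n/2$ coordinates of $v$ are nonnegative.*

*Proof* We may assume $v\ne0$. Suppose first that all the minors are positive, so that $v$ has more than $n$ nonzero coordinates. If these had fewer than $n$ sign changes, they could be split into exactly $n$ consecutive blocks of constant sign. Denoting the columns of $T$ by $T_l$, the $n$ vectors $\sum_{l\in\text{block}}|v_l|T_l$ would be linearly dependent. But their determinant is positive by multilinearity. So there are at least $n$ sign changes, and hence at least $n/2$ positive coordinates.

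In general, let $W_s=(s^{(l-l')^2})_{l,l'\le K}$ for $0<s<1$. All minors of this matrix are positive (Karlin 1968), so by the Cauchy–Binet formula the same holds for the $n\times n$ minors of $TW_s$. Apply the first case to $W_s^{-1}v$, which tends to $v$ as $s\to0$. ∎

## Appendix B

*Proof of Theorem 3.1.* We first pass to finitely many atoms (Step 1). We then construct a random perturbation of the weights (Step 2), which deletes many atoms (Step 3) and changes the law of the data very little (Step 4). Finally we iterate (Step 5).

**Step 1** *Reduction to finitely many atoms.*

If $t_n=0$, any $n$ of the functions $k(\cdot\,;y)$ are linearly dependent, so they span a subspace of $L^1(\lambda)$ of dimension less than $n$. The coordinates of $k(\cdot\,;y)$ in a basis are bounded measurable functions of $y$. Append them to $z$ and apply A1. This gives $\hat\pi$ with at most $n+m$ atoms and $p_{\hat\pi}=p_\pi$ almost everywhere, which proves the theorem in this case.

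If $t_n>0$, let $\nu_1,\dots,\nu_K$ be independent copies of the measure in A1, and put $\pi_0=K^{-1}\sum_l\nu_l$. Then $E\pi_0=\pi$ and $\pi_0(z)=\pi(z)$. An observation from $p_{\pi_0}$ is generated by choosing an index $l$ uniformly and sampling from $p_{\nu_l}$. Given that the $r$ indices are distinct, the sample has law $P^r_\pi$. Thus, for $K\ge1/(nt_n^2)$,

$$\|EP^r_{\pi_0}-P^r_\pi\|\le\min\{1,r^2/K\}\le r/\sqrt K\le r\sqrt n\,t_n. \tag{13}$$

**Step 2** *The perturbation.*

Let $\nu=\sum_{i=1}^Mw_i\delta_{y_i}$ have $M>N$ atoms, and let $J=J(\nu)$. Put

$$\ell=M-n-m\ge4,\qquad u=\lfloor\ell/4\rfloor\ge\ell/7,\qquad s=n+2u,\qquad L=4M/\ell .$$

Since $s\le2(n+u)$, parts (iii) and (i) of Lemma 3.1 give

$$\sigma_s(J)\le\frac{Mt_{n+u}}{(\sqrt s-\sqrt{n+u})^2}\le\frac{4Ms\,t_{n+u}}{u^2}\le\frac{392\,Mnt_n}{\ell^2}. \tag{14}$$

Let $V$ consist of the vectors $h\in\mathbb R^M$ that are orthogonal to the first $s-1$ eigenvectors of $J$ and satisfy $\sum_ih_iw_i=0$ and $\sum_ih_iw_iz(y_i)=0$. Its codimension is at most $s+m$. Let $\Pi$ be the Euclidean projection onto $\mathcal K=V\cap[-1,1]^M$. For a standard Gaussian vector $\omega$, define

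$$h=\Pi(L\omega),\qquad\nu^+=\sum_iw_i(1+h_i)\delta_{y_i}.$$

Then $\nu^+$ is a probability measure and $\nu^+(z)=\nu(z)$. Since $\Pi$ is odd, $h$ has a symmetric law and $E\nu^+=\nu$. Since $\Pi$ is 1-Lipschitz, A4 gives

$$Ee^{\langle v,h\rangle}\le e^{L^2|v|^2/2},\qquad v\in\mathbb R^M. \tag{15}$$

**Step 3** *The number $M^+$ of atoms of $\nu^+$ satisfies $E(M-M^+)\ge\ell/8$.*

We count through the divergence of $\Pi$, as in Meyer and Woodroofe (2000). Let $F(x)=\{i:|\Pi(x)_i|<1\}$, and let $v\in V$ be supported on $F(x)$. For small $\theta$, both $\Pi(x)\pm\theta v$ lie in $\mathcal K$, so $x-\Pi(x)$ is orthogonal to $v$. The variational characterization of the projection then gives $\Pi(x+\theta v)=\Pi(x)+\theta v$.

Thus the derivative of $\Pi$, which exists almost everywhere, is the identity on a subspace of dimension at least $|F(x)|-s-m$. Its quadratic form is nonnegative because $\Pi$ is monotone. Hence $\operatorname{div}\Pi(x)\ge|F(x)|-s-m$. Gaussian integration by parts yields

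$$L\,E(\operatorname{div}\Pi)(L\omega)=E\langle\omega,h\rangle\le E\sum_i|\omega_i|\le M .$$

Therefore $E|F(L\omega)|\le s+m+\ell/4\le M-\ell/4$. On average, at least $\ell/4$ coordinates of $h$ equal $\pm1$. By symmetry, on average half of these equal $-1$, and the corresponding atoms are deleted.

**Step 4** *$\|EP^r_{\nu^+}-P^r_\nu\|\le rL^2\sqrt M\,\sigma_s(J)$ for every $r$.*

Let $P_V$ be the orthogonal projector onto $V$, and put $H=P_VJP_V$. Then $\|H\|_F\le\sqrt M\sigma_s(J)$. It suffices to bound the distance by $\beta=rL^2\|H\|_F$, and we may assume $\beta<1$.

Let $\tilde h$ be an independent copy of $h$, with associated measure $\tilde\nu^+$. Then

$$0\le\int\frac{p_{\nu^+}\,p_{\tilde\nu^+}}{p_\nu}\,d\lambda=1+h'H\tilde h .$$

Let $\tilde\omega$ be a further independent standard Gaussian vector. Using Eq. (15) twice,

$$\begin{aligned}
1+\chi^2(EP^r_{\nu^+},P^r_\nu)&=E(1+h'H\tilde h)^r\le Ee^{rh'H\tilde h}\le Ee^{r^2L^2|Hh|^2/2}\\
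&=Ee^{rL\langle H\tilde\omega,h\rangle}\le Ee^{r^2L^4|H\tilde\omega|^2/2}\\
&=\det(I-r^2L^4H^2)^{-1/2}\le(1-\beta^2)^{-1/2}.
\end{aligned}$$

By A5, the squared distance is at most $1-\sqrt{1-\beta^2}\le\beta^2$.

**Step 5** *Iteration.*

Put $\gamma=N/(N-n-m)$, so that $M/\ell\le\gamma$ whenever $M>N$. Step 4, Eq. (14) and Step 3 give

$$\|EP^r_{\nu^+}-P^r_\nu\|\le6272\,\frac{rnt_n}{\sqrt M}\Big(\frac M\ell\Big)^4\le50176\,\gamma^5rnt_n\,\frac{E(M-M^+)}{M^{3/2}}. \tag{16}$$

Starting from $\pi_0$, repeat Step 2, with independent Gaussian vectors and a Borel choice of eigenvectors, until at most $N$ atoms remain. Call the resulting sequence $\pi_0,\pi_1,\dots$, kept constant after stopping, and let $M_j$ be the number of atoms of $\pi_j$. The construction does not involve $r$.

Each step before stopping deletes at least half an atom on average, and $M_0\le K(m+1)$. So the sequence stops almost surely, at some $\hat\pi\in\mathcal S_N$. Clearly $\hat\pi(z)=\pi(z)$, and $E\hat\pi=\pi$ by bounded convergence. Along every path,

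$$\sum_j\frac{M_j-M_{j+1}}{M_j^{3/2}}\le\int_0^\infty\max\{v,N\}^{-3/2}\,dv=\frac3{\sqrt N}\le\frac3{\sqrt n}.$$

Apply Eq. (16) conditionally on each $\pi_j$, sum over $j$, and add Eq. (13). The result is

$$\|EP^r_{\hat\pi}-P^r_\pi\|\le(150528\,\gamma^5+1)\,r\sqrt n\,t_n\le r\varepsilon .\qquad∎$$

*Proof of Theorem 3.2.* Choose $\pi=\sum_{i=1}^nw_i\delta_{y_i}$ with $t:=\sigma_n(J)\ge64t_n/65$, where $J=J(\pi)$. Put $a=(a_1,\dots,a_n)'$ and $\phi=J^{-1}a/p_\pi$, with $\phi=0$ where $p_\pi=0$. Since $a/p_\pi$ is a probability vector, $|\phi|\le1/t$ everywhere. Moreover,

$$\int\phi a'\,d\lambda=I,\qquad\int\phi\,p_\pi\,d\lambda=\mathbf 1,\qquad\int\phi\phi'\,p_\pi\,d\lambda=J^{-1}.$$

**Step 1** *If $\nu\in\mathcal A$ and $u=\int\phi\,p_\nu\,d\lambda$, then $|u-\mathbf 1|^2\ge\Delta$.*

In case (a), $u_i=\nu(\{y_i\})/w_i$, and at least $n-N$ of these numbers vanish.

In case (b), label the atoms of $\pi$ in increasing order. Let $\bar y_1<\dots<\bar y_K$ list the atoms of $\pi$ and $\nu$ together, and put

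$$T_{jl}=\int\frac{k(x;y_j)\,k(x;\bar y_l)}{p_\pi(x)}\,\lambda(dx)\le\frac1{w_j}.$$

By the composition formula for determinants, each $n\times n$ minor of $T$ is the integral, over $x_1<\dots<x_n$, of a product of two minors of $k$ against a positive measure. These minors of $T$ are therefore nonnegative. The one corresponding to the atoms of $\pi$ equals $\det J/\prod_iw_i^2>0$.

Let $v$ be the vector of masses of $\nu-\sum_iu_iw_i\delta_{y_i}$ at the points $\bar y_l$. The identity $Ju=\int a\,p_\nu/p_\pi\,d\lambda$ says that $Tv=0$. A coordinate of $v$ can be nonnegative only at an atom of $\nu$, or at a point $y_i$ with $u_i\le0$. By Lemma A.2, at least $n/2-N$ of the $u_i$ are nonpositive.

**Step 2** *Construction of the test.*

Let $U_1$ and $U_2$ be the statistics of Lemma A.1 built from $\phi(X_i)-\mathbf 1$ and from $\phi(X_i)\phi(X_i)'$, respectively. The second will detect the alternatives under which the first is too variable.

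Under any $p_\nu$, put $\beta=\|E\phi\phi'\|_F$, so that $EU_2=\beta^2$. The covariance matrix of $\phi$ has Frobenius norm at most $\beta$. That of $\phi\phi'$ has Frobenius norm at most

$$\big(E\langle\phi(X_1),\phi(X_2)\rangle^4\big)^{1/2}\le t^{-2}\big(E\langle\phi(X_1),\phi(X_2)\rangle^2\big)^{1/2}=\beta/t^2 .$$

Define

$$b=\frac{\sqrt n}t,\qquad\eta_0=\frac n\Delta\cdot\frac1{r\sqrt n\,t},\qquad A=\{U_1<\Delta/2,\ U_2<2b^2\}.$$

Note that $b/(r\Delta)=\eta_0$ and $1/(rt^2b)\le\eta_0$.

Under $p_\pi$ we have $EU_1=0$ and $\beta=\|J^{-1}\|_F\le b$. Apply Lemma A.1 to $U_1$ with $D=\Delta$ and to $U_2$ with $D=2b^2$. This gives $P^r_\pi(A^c)\le32\eta_0+16\eta_0$.

Now let $\nu\in\mathcal A$. If $\beta\le2b$, apply the lemma to $U_1$ with $D=|u-\mathbf 1|^2\ge\Delta$, obtaining $P^r_\nu(A)\le64\eta_0$. If $\beta>2b$, apply it to $U_2$ with $D=\beta^2$, obtaining $P^r_\nu(A)\le32/(rt^2\beta)\le16\eta_0$. Since $64\eta_0\le\eta$, Eq. (6) follows. ∎
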